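\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pol}{^{\textnormal{o}}}
\newcommand{\xb}{\bar{x}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\seq}[1]{\{#1^k\}_{k\in\N}}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for an augmented Lagrangian method
with cone approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fukuda, G\'omez, Haeser, and Mito introduced an augmented Lagrangian
method for nonlinear conic programming in which the cone changes from one
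iteration to the next. They showed that its feasible limit points satisfy a
sequential optimality condition called R-AGP. We derive their theorem from
one inequality, valid at every iteration, which follows in a few lines from
the monotonicity of the projection. The proof needs neither a convergence
result for projections onto varying cones nor a compactness argument. It
also shows that both R-AGP residuals tend to zero along the whole sequence,
whether or not the iterates approach feasibility and whether or not the
cones converge.
\end{abstract}

\noindent\textbf{Keywords:} conic constraints; augmented Lagrangian;
approximate gradient projection; monotonicity.

\noindent\textbf{AMS classification:} 90C30; 90C46; 65K05.

\section{Introduction}

This note concerns the \textit{nonlinear conic programming} problem
\begin{equation}\label{ncp}
\begin{aligned}
&\underset{x\in\R^n}{\text{Minimize}} && f(x),\\
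&\text{subject to} && g(x)\in\K.
\end{aligned}
\tag{NCP}
\end{equation}
Here $\K$ is a nonempty closed convex cone in a Euclidean space $\E$, and
the maps $f\colon\R^n\to\R$ and $g\colon\R^n\to\E$ are of class $C^1$. We
write $L(x,\mu)\doteq f(x)+\langle g(x),\mu\rangle$ for the Lagrangian.

Without a constraint qualification, a minimizer of \eqref{ncp} may violate
the Karush-Kuhn-Tucker (KKT) conditions, so convergence theorems are often
stated in terms of asymptotic versions of them. One of these is the
\textit{approximate gradient projection} (AGP) condition of Mart\'inez and
Svaiter~\cite{ms}. Andreani et al.~\cite{aghmr} carried AGP over to
\eqref{ncp} and established it at the feasible limit points of the
safeguarded augmented Lagrangian method. Since projecting onto $\K$ can be
intractable, as for the copositive cone, Fukuda et al.~\cite{fghm} let
iteration $k$ work with a simpler cone $\K^k$. Their main result,
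\cite[Theorem~2.5]{fghm}, says that feasible limit points then satisfy a
relaxed form of AGP, named R-AGP.

What has to be shown is that the multipliers $\mu^k$, which may be
unbounded, become orthogonal to the projection of $g(x^k)$ onto $\K^k$, in
the sense that the inner product tends to zero. The only proof we know of
is the one in \cite{fghm}, adapted there from \cite[Theorem~4.1]{aghmr}. It
has three components:
\begin{enumerate}
\item a lemma on the convergence of projections onto converging cones;
\item for unbounded penalty parameters, an estimate that combines this lemma
with the feasibility of the limit point;
\item for bounded penalty parameters, a different argument, which extracts a
limit of the safeguarded multipliers, applies the lemma again, and reads off
complementarity from a fixed-point equation.
\end{enumerate}
We replace all three by inequality \eqref{eq:main} below, which involves a
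single iteration and a single cone. Its right-hand side tends to zero as an
immediate consequence of the penalty update rule.

The closest estimate of this kind that we know of is due to Kanzow and
Steck~\cite[Lemma~5.2]{ks}. For a fixed closed convex set $\K$, they obtain
$r_k\to0$ with $\langle\mu^k,z-g(x^k)\rangle\le r_k$ for all $z\in\K$, also
without assuming feasibility. We borrow from their analysis the idea of
estimating along the whole sequence by means of a slack variable. Their
inequality involves $g(x^k)$ rather than its projection, however, and it
does not yield AGP (see Section~\ref{sec:example}).

The main result is Theorem~\ref{thm:main}, whose proof uses only the three
textbook facts listed below. To cover the rest of the convergence theory of
\cite{fghm}, we also prove that R-AGP is necessary for optimality, with one
hypothesis fewer, and recall why it gives KKT points under Robinson's
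condition.

\subsection{Notations}

All norms are Euclidean, $\N=\{0,1,\dots\}$, and $Dg(x)^*$ is the adjoint of
the derivative of $g$ at $x$. Gradients of $L$ are taken in $x$. For a
nonempty closed convex cone $\C\subseteq\E$, we denote by $\Pi_\C$ the
projection onto $\C$ and by
$\C\pol\doteq\{w:\langle w,y\rangle\le0\ \forall y\in\C\}$ its polar. The
following properties are classical~\cite{bc,moreau}.
\begin{itemize}
\item[(P1)] \textit{Moreau's decomposition.} Each $z\in\E$ is, in exactly
one way, the sum of two mutually orthogonal elements of $\C$ and $\C\pol$,
namely $z=\Pi_\C(z)+\Pi_{\C\pol}(z)$.
\item[(P2)] $\Pi_\C$ is \textit{monotone} and \textit{nonexpansive}: for all
$a,b\in\E$,
\[
\langle a-b,\Pi_\C(a)-\Pi_\C(b)\rangle\ge0
\quad\text{and}\quad
\|\Pi_\C(a)-\Pi_\C(b)\|\le\|a-b\|.
\]
\item[(P3)] The function
$z\mapsto\frac12\dist(z,\C)^2=\frac12\|\Pi_{\C\pol}(z)\|^2$ is
differentiable, with gradient $\Pi_{\C\pol}(z)$.
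\end{itemize}

\section{General framework}

Throughout, $\seq{\K}$ is a sequence of nonempty closed convex cones in
$\E$. The next two notions come from \cite{fghm}.

\begin{definition}[Continuous approximation]\label{def:approx}
We call $\seq{\K}$ a \textit{continuous approximation} of $\K$ if
\begin{itemize}
\item[(a)] $\limsup_k\K^k\subseteq\K$: whenever $y^k\in\K^k$ for all $k$,
the limit points of $\seq{y}$ lie in $\K$;
\item[(b)] $\K\subseteq\liminf_k\K^k$: each point of $\K$ is the limit of a
sequence with $y^k\in\K^k$ for all $k$.
\end{itemize}
\end{definition}

\begin{definition}[R-AGP]\label{def:ragp}
Given a continuous approximation $\seq{\K}$ of $\K$ and an infinite set
$N\subseteq\N$, a feasible point $\xb$ satisfies \textit{R-AGP along $N$} if
there are $x^k\in\R^n$ and $\mu^k\in(\K^k)\pol$ such that, as $k\to\infty$
in $N$,
\[
x^k\to\xb,\qquad
\nabla L(x^k,\mu^k)\to0,\qquad
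\langle\mu^k,\Pi_{\K^k}(g(x^k))\rangle\to0.
\]
\end{definition}

When $\K^k=\K$ for all $k$, this is AGP. The set $N$ is left implicit in
\cite{fghm}: the definition is written with $N=\N$, and the convergence
proof begins by relabeling a convergent subsequence of the iterates, and
hence of the cones, as the whole sequence. We only make that convention
visible. Section~\ref{sec:example} shows that it cannot be dropped.

We first check that R-AGP is a necessary optimality condition. In
\cite[Theorem~2.4]{fghm} this is done under the additional hypothesis that,
near $\xb$, feasible points are limits of points of $g^{-1}(\K^k)$. We use
the same regularized penalty function, which is standard
\cite{aghmr,ahm}, but let the penalty parameter grow slowly enough to make
that hypothesis unnecessary. Nothing later depends on this result.

\begin{theorem}\label{thm:nec}
For any continuous approximation of $\K$, every local minimizer $\xb$ of
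\eqref{ncp} satisfies R-AGP along $\N$.
\end{theorem}

\begin{proof}
Let $B$ be a closed ball of positive radius centered at $\xb$ such that
$f\ge f(\xb)$ at its feasible points. By (b),
$d_k\doteq\dist(g(\xb),\K^k)\to0$. Put $\rho_k\doteq(d_k+2^{-k})^{-1}$, so
that $\rho_k\to\infty$ and $\rho_kd_k^2\le d_k$. Let $x^k$ minimize
\[
P_k(x)\doteq f(x)+\frac{\rho_k}{2}\dist(g(x),\K^k)^2+\frac12\|x-\xb\|^2
\]
over $B$. Then $P_k(x^k)\le P_k(\xb)\le f(\xb)+d_k/2$. As $f$ is bounded on
$B$, this gives $\dist(g(x^k),\K^k)\to0$, so any limit point $w$ of
$\seq{x}$ is feasible by (a). The same inequality gives
$f(w)+\frac12\|w-\xb\|^2\le f(\xb)\le f(w)$. Hence $x^k\to\xb$.

Set $\mu^k\doteq\rho_k\Pi_{(\K^k)\pol}(g(x^k))$, which is orthogonal to
$\Pi_{\K^k}(g(x^k))$ by (P1). For large $k$ the point $x^k$ is interior to
$B$, so $\nabla P_k(x^k)=0$. By (P3), this reads
$\nabla L(x^k,\mu^k)=\xb-x^k\to0$.
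\end{proof}

\subsection{The augmented Lagrangian method and its convergence}

At iteration $k$, the method of \cite{fghm} seeks an approximate stationary
point of
\[
L_{\rho_k,\hmu^k}(x)\doteq f(x)+\frac{\rho_k}{2}
\left\|\Pi_{(\K^k)\pol}\Big(g(x)+\frac{\hmu^k}{\rho_k}\Big)\right\|^2
-\frac{\|\hmu^k\|^2}{2\rho_k}.
\]

\begin{algo}[{\cite[Algorithm~1]{fghm}}]\label{alg}
Fix positive tolerances $\varepsilon_k\to0$ and constants $\tau>1$,
$\sigma\in(0,1)$, $R>0$. Start with $\rho_0>0$, $v^{-1}\in\E$, and
$\hmu^0\in(\K^0)\pol$ of norm at most $R$. For $k=0,1,\dots$:
\begin{enumerate}
\item Find $x^k$, by any inner method, with
$\|\nabla L_{\rho_k,\hmu^k}(x^k)\|\le\varepsilon_k$.
\item Set
$\mu^k\doteq\rho_k\Pi_{(\K^k)\pol}\big(g(x^k)+\hmu^k/\rho_k\big)$, and let
$\hmu^{k+1}$ be the projection of $\mu^k$ onto the ball
$\{\mu:\|\mu\|\le R\}$.
\item Set $v^k\doteq(\hmu^k-\mu^k)/\rho_k$.
\item Keep $\rho_{k+1}\doteq\rho_k$ if the test
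$\|v^k\|\le\sigma\|v^{k-1}\|$ succeeds, and take any
$\rho_{k+1}\ge\tau\rho_k$ if it fails.
\end{enumerate}
\end{algo}

The last assertion of the following theorem is \cite[Theorem~2.5]{fghm}.

\begin{theorem}\label{thm:main}
For arbitrary nonempty closed convex cones $\K^k$, the iterates of
Algorithm~\ref{alg} satisfy $\mu^k\in(\K^k)\pol$,
$\|\nabla L(x^k,\mu^k)\|\le\varepsilon_k$, and
\begin{equation}\label{eq:main}
\big|\langle\mu^k,\Pi_{\K^k}(g(x^k))\rangle\big|
\le R\,\min\Big\{\|v^k\|,\frac{R}{\rho_k}\Big\}
\end{equation}
for every $k$, and the right-hand side of \eqref{eq:main} tends to zero. In
particular, if $\seq{\K}$ is a continuous approximation of $\K$, then every
feasible limit point of $\seq{x}$ satisfies R-AGP, along any subsequence
converging to it.
\end{theorem}

\begin{proof}
Step~2 gives $\mu^k\in(\K^k)\pol$. By (P3),
$\nabla L(x^k,\mu^k)=\nabla L_{\rho_k,\hmu^k}(x^k)$, which has norm at most
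$\varepsilon_k$.

Fix $k$, omit it from the notation, and write
\[
\Pi\doteq\Pi_{\K^k},\qquad y\doteq g(x^k),\qquad
p\doteq\Pi(y),\qquad s\doteq\Pi(y+\hmu/\rho).
\]
By (P1), $\langle\mu,s\rangle=0$ and $y+\hmu/\rho=s+\mu/\rho$, that is,
$s=y+v$. Since $\Pi(s)=s$, the point $s$ is the projection of both $y+v$ and
$y+\hmu/\rho$. Comparing each of them with $y$ in (P2), we get
\[
\langle v,s-p\rangle\ge0
\qquad\text{and}\qquad
\|s-p\|\le\min\{\|v\|,R/\rho\}.
\]
As $p\in\K^k$ and $\mu=\hmu-\rho v$ lies in $(\K^k)\pol$,
\begin{equation}\label{eq:chain}
0\le-\langle\mu,p\rangle
=\langle\mu,s-p\rangle
=\langle\hmu,s-p\rangle-\rho\langle v,s-p\rangle
\le R\,\|s-p\|,
\end{equation}
which proves \eqref{eq:main}.

Finally, if the test in Step~4 fails infinitely often, then
$R/\rho_k\to0$, and if it does not, then $\|v^k\|\to0$ geometrically.
\end{proof}

The first equality in \eqref{eq:chain} and the bound $\|s-p\|\le R/\rho$
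already occur in \cite{fghm}, in the case $\rho_k\to\infty$, and the closing
observation about Step~4 is made there as well. In that proof the
Cauchy-Schwarz inequality is applied directly to $\langle\mu,s-p\rangle$.
This leaves the factor $\|\mu\|$, and controlling it is what calls for
feasibility and for the convergence of the projections. The new step is
$\langle v,s-p\rangle\ge0$, which lets us first exchange $\mu$ for the
bounded vector $\hmu$. The same estimate then covers bounded and unbounded
penalty parameters.

The convergence of the cones and the feasibility of $\xb$ are needed only to
pass from R-AGP to the KKT conditions. For completeness, we include the
usual normalization argument; compare \cite[Section~2.1]{fghm}.

\begin{corollary}
Let $\seq{\K}$ be a continuous approximation of $\K$, and let $\xb$ be a
feasible limit point of Algorithm~\ref{alg} at which Robinson's condition
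holds, that is,
\[
H\doteq\operatorname{Im}Dg(\xb)+\K-g(\xb)
\]
is a neighborhood of $0$. Then some $\bar\mu\in\K\pol$ satisfies
$\nabla L(\xb,\bar\mu)=0$ and $\langle\bar\mu,g(\xb)\rangle=0$.
\end{corollary}

\begin{proof}
Take a subsequence along which $x^k\to\xb$ and
$(1,\mu^k)/(1+\|\mu^k\|)\to(\alpha,\nu)$, so that $\alpha+\|\nu\|=1$. By
(b), each $y\in\K$ is a limit of points $y^k\in\K^k$, and
$\langle\mu^k,y^k\rangle\le0$. Thus $\nu\in\K\pol$. Taking $y=g(\xb)$ also
shows that $\dist(g(x^k),\K^k)\to0$, so $\Pi_{\K^k}(g(x^k))\to g(\xb)$.
Dividing the two residuals in Theorem~\ref{thm:main} by $1+\|\mu^k\|$ and
taking limits, we obtain
\[
\alpha\nabla f(\xb)+Dg(\xb)^*[\nu]=0,\qquad \langle\nu,g(\xb)\rangle=0.
\]
If $\alpha=0$, then $\langle\nu,\cdot\rangle\le0$ on $H$, which forces
$\nu=0$, a contradiction. So $\bar\mu\doteq\nu/\alpha$ is as required.
\end{proof}

\section{An example with polyhedral approximations}\label{sec:example}

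This section plays no role in the proofs above. It shows that the passage to
a subsequence of the cones, explicit in Theorem~\ref{thm:main} and implicit
in \cite{fghm}, is unavoidable even for outer approximations: a feasible
limit point need not satisfy R-AGP along all of $\N$. The problem is a
variant of a known example in which AGP fails; see~\cite{ahm}. Let
\[
f(x)\doteq-\tfrac14(x_2+1)^2,\qquad
g(x)\doteq(x_1x_2,\,-x_1,\,-1),\qquad
\K\doteq\R^3_-,\qquad \xb\doteq(0,1).
\]
For $j\in\N$, write $t=2^{-j}$ and define $\K^{2j+1}\doteq\K$ and
\[
\K^{2j}\doteq\{y\in\R^3:\ y_1+y_2\le0,\ y_1+2ty_3\le0,\ y_2\le0,\ y_3\le0\}.
\]
These cones contain $\K$ and approximate it continuously. Take $R=1$,
$\sigma=1/2$, $\tau=2$, $\hmu^0=v^{-1}=0$, and
$\varepsilon_{2j}=\varepsilon_{2j+1}=2t$. We check by induction that
\[
x^{2j}=(t,1+t^2),\quad \rho_{2j}=2t^{-4},\qquad
x^{2j+1}=(1,-1),\quad \rho_{2j+1}=32t^{-4}
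\]
is a run of Algorithm~\ref{alg} with $\hmu^{2j}=0$.
\begin{itemize}
\item For $k=2j$, the Moreau decomposition with respect to $\K^k$ is
\[
g(x^k)=\big(t+\tfrac{t^3}{2},\,-t-\tfrac{t^3}{2},\,-1\big)
+\tfrac{t^3}{2}(1,1,0).
\]
Hence $\mu^k=(1,1,0)/t$, $\nabla L(x^k,\mu^k)=(t,-t^2/2)$,
$\|v^k\|=t^3/\sqrt2$, and $\|\hmu^{k+1}\|=1$.
\item For $k=2j+1$, we have $g(x^k)=(-1,-1,-1)$, so
$g(x^k)+\hmu^k/\rho_k\in\K$. Hence $\mu^k=\hmu^{k+1}=0$,
$\nabla L(x^k,\mu^k)=0$, and $\|v^k\|=t^4/32$.
\end{itemize}
The test in Step~4 therefore fails exactly for even $k$, in agreement with
$\rho_{2j+2}=\rho_{2j+1}=16\rho_{2j}$. The even iterates converge to the
feasible point $\xb$.

If $\xb$ satisfied R-AGP along $\N$, the odd indices would show that it
satisfies AGP. But suppose that $z^k\to\xb$, $\lambda^k\in\K\pol=\R^3_+$,
and $\nabla L(z^k,\lambda^k)\to0$. Then
$\lambda_1^kz_2^k-\lambda_2^k\to0$ and $\lambda_1^kz_1^k\to1$. It follows
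that $\lambda_2^kz_1^k\to1$ and that, for large $k$, $z_1^k>0$ and
\[
\langle\lambda^k,\Pi_\K(g(z^k))\rangle
=-\lambda_2^kz_1^k-\lambda_3^k\le-\tfrac12 .
\]
So AGP fails at $\xb$.

The even iterates also satisfy $\langle\mu^k,z-g(x^k)\rangle\le-t^2<0$ for
every $z\in\K$. Thus the inequality of Kanzow and Steck, together with
$\nabla L(x^k,\mu^k)\to0$, does not imply AGP at a feasible limit.

\section{Concluding Remarks}

Approximate complementarity in Algorithm~\ref{alg} comes from the multiplier
formula, the safeguard, and the penalty rule alone. It does not depend on
how $x^k$ is computed or on how the cones are chosen. For $\K^k=\K$, the
proof of Theorem~\ref{thm:main} gives the AGP property established in
\cite{aghmr}. Moreover, the proof of \eqref{eq:main} works unchanged in a
Hilbert space, and with $\|\hmu^k\|$ in place of $R$. The complementarity
residual therefore still tends to zero if the safeguard is allowed to grow,
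provided that $\seq{\hmu}$ is bounded when $\{\rho_k\}_{k\in\N}$ is, and
that $\|\hmu^k\|^2/\rho_k\to0$ otherwise. The elastic safeguard studied for
nonlinear programming by Birgin, De~Marchi, and Mehlitz~\cite{bdm} has both
properties.

\end{document}
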